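\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eig}{\operatorname{eig}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\room}{\Pi_{\mathrm{room}}}
\newcommand{\cell}{\Pi_{\mathrm{cell}}}
\newcommand{\td}{\Phi_{\mathrm{TD}}}
\newcommand{\mc}{\Phi_{\mathrm{MC}}}
\newcommand{\riid}{\rho_{\mathrm{iid}}}
\newcommand{\riso}{\rho_{\mathrm{iso}}}
\newcommand{\rall}{\rho_{\mathrm{all}}}

\title{How Many Random Rewards Does TD-learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicting the values of random rewards is a common way to shape state representations in reinforcement learning. Tang and Munos showed that, on symmetric Markov chains and with infinitely many rewards, TD-learning ascends a spectral trace objective. They asked how many rewards are enough. We determine the exact worst case, asymptotically, for $n$ states, $h\propto n$ rewards and $k=o(n)$ features. With i.i.d.\ Gaussian rewards, TD-learning attains the fraction $\sqrt h/(\sqrt h+\sqrt n)$ of the optimal objective. For $h<n$, orthonormalizing the rewards exactly doubles this fraction, and no rotation-invariant reward distribution does better. For growing $k$, we also find the optimum over all reward distributions and all methods whose features are combinations of the value functions. Monte Carlo regression attains it. It has order $(h/n)^{1/3}$ rather than $(h/n)^{1/2}$, although the two methods learn the same features from infinitely many rewards.
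\end{abstract}

\section{Introduction}

When temporal difference (TD) learning \citep{sutton} trains features along with a value head, the rewards being predicted determine what the features encode. One reward yields features specialized to that reward. Many random rewards should yield features that describe the environment, which motivates their use as auxiliary tasks \citep{dabney,lyle,farebrother}.

\citet{tang} made this precise for symmetric transition matrices. If the reward matrix $R\in\mathbb R^{n\times h}$ satisfies $RR^T=I$, two time-scale TD-learning increases a trace objective whose maximizers span the top $k$ eigenvectors. Random rewards meet this condition as $h\to\infty$. In their simulations with $30$ states, $8$ rewards already gave $80\%$ of the optimum, and they suggested that few rewards may suffice. How far can their theory be extended to finite $h$?

We answer this with hard examples and matching guarantees, summarized in Table~\ref{tab}. Section~\ref{sec:related} describes the relation to earlier work.

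\paragraph{The exact value of independent rewards.} With Gaussian rewards and $h/n\to\alpha$, TD-learning attains the fraction $\sqrt\alpha/(1+\sqrt\alpha)$ of the optimum on every symmetric chain, with no assumption on spectral gaps. On some chains it attains no more.

\paragraph{Orthonormal rewards are twice as good.} For $\alpha<1$, applying Gram--Schmidt to the same rewards doubles the worst-case fraction. This holds even for small $\alpha$, when Gaussian rewards are already nearly orthogonal. We construct one sequence of chains on which no rotation-invariant reward distribution does better.

\paragraph{A cost of bootstrapping.} A third bound applies to all reward distributions, and Monte Carlo regression with orthonormal rewards attains it. To guarantee a small fraction $r$ of the optimum, Monte Carlo needs $\Theta(r^3n)$ of these rewards, whereas TD-learning needs $\Theta(r^2n)$.

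\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Method & Rewards & Worst-case fraction & $h/n$ for fraction $r$ & $r=0.8$\\
\midrule
TD & i.i.d.\ Gaussian & $\riid$ & $r^2/(1-r)^2$ & $16$\\
TD & best isotropic & $\riso=2\riid$ & $r^2/(2-r)^2$ & $4/9$\\
best value-spanned & best overall & $\rall$ & $4r^3/(4r^3+27(1-r))$ & $\approx0.275$\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient numbers of rewards as $n\to\infty$ with $k=o(n)$. The last row also takes $k\to\infty$. The terms are defined in Section~\ref{sec:background}.}
\label{tab}
\end{table}

\section{Background}\label{sec:background}

Let $P$ be the transition matrix of a fixed policy on $n$ states. We assume that $P$ is symmetric and that states are drawn from the uniform stationary distribution. For a discount $\gamma\in(0,1)$, define the normalized resolvent
\[
\Psi=(1-\gamma)(I-\gamma P)^{-1},
\]
with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n>0$. The columns of $R\in\mathbb R^{n\times h}$ are reward functions, and the columns of $V=(I-\gamma P)^{-1}R$ are their values. A representation is a matrix $\Phi\in\mathbb R^{n\times k}$ with $\Phi^T\Phi=I$. We score it by the normalized trace objective of \citet{tang},
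\[
F(\Phi)=\frac{\Tr(\Phi^T\Psi\Phi)}{\lambda_1+\dots+\lambda_k}\in(0,1].
\]
Throughout, $R$ has rank at least $k$.

\subsection{The learned representations}

The two time-scale TD dynamics is
\begin{equation}\label{eq:ode}
\frac{d\Phi_t}{dt}=\frac{\eta_\Phi}{n}\big(R-(I-\gamma P)\Phi_tw_t\big)w_t^T,\qquad
w_t=\big(\Phi_t^T(I-\gamma P)\Phi_t\big)^{-1}\Phi_t^TR .
\end{equation}
It preserves $\Phi_t^T\Phi_t=I$ \citep{tang}. For $B\succ0$, write
\[
C(B)=B^{1/2}RR^TB^{1/2}.
\]
Let $\mu_j(B)$ be the $j$-th largest eigenvalue of $C(B)$. For $j\le k$ it is positive, and it is also the $j$-th eigenvalue of $R^TBR$. The next lemma combines the known description of the critical points \citep{tang,lelan} with a standard saddle-avoidance argument.

\begin{lemma}\label{lem:limit}
For almost every orthonormal $\Phi_0$, $\spn(\Phi_t)$ converges to $\spn(\Psi^{1/2}U)$, where the columns of $U$ are top $k$ orthonormal eigenvectors of $C(\Psi)$.
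\end{lemma}

We therefore define $\td=\Psi^{1/2}U(U^T\Psi U)^{-1/2}$. The Monte Carlo representation $\mc$ minimizes $\min_w\|\Phi w-V\|_F$, so it spans top $k$ eigenvectors of $C(\Psi^2)$ \citep{bellemare,lelan}. Our results hold however ties between eigenvalues are broken.

Both $\td$ and $\mc$ lie in $\spn(V)$. We call any method with this property \emph{value-spanned}. Such a method may use full knowledge of $P$ to select its subspace of $\spn(V)$.

\subsection{Reward designs}

A \emph{design} is a distribution of $R$ chosen without knowledge of $P$. It is \emph{isotropic} if $ORR^TO^T$ has the law of $RR^T$ for every orthogonal $O$. Let $G\in\mathbb R^{n\times h}$ have i.i.d.\ standard normal entries. The \emph{Gaussian} design is $R=G/\sqrt n$, and for $h<n$ the \emph{orthonormal} design is $R=G(G^TG)^{-1/2}$. Both are isotropic. So is every $GT$ with $T$ a function of $G^TG$, which covers rescaling, mixing and partial whitening of random rewards.

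All limits are taken along a fixed sequence with
\[
n\to\infty,\qquad h/n\to\alpha\in(0,\infty),\qquad 1\le k=o(n).
\]
We write $a=\sqrt\alpha$ and define three constants, the last two for $\alpha<1$:
\[
\riid=\frac{a}{1+a},\qquad \riso=\frac{2a}{1+a},\qquad
\rall=\min_{0\le b\le1}\frac{\alpha+(1-\alpha)b^3}{\alpha+(1-\alpha)b^2}.
\]

\section{Chains that hide their top eigenvectors}

Partition the states into $N$ nonempty \emph{cells}, and group the cells into $k$ nonempty \emph{rooms}. Let $\cell$ and $\room$ be the matrices that average over cells and over rooms. They are stochastic matrices and also nested orthogonal projections. For $1>b\ge c\ge1-\gamma$, the \emph{room chain} with levels $(b,c)$ is
\[
P=(1-p_b)\room+(p_b-p_c)\cell+p_cI,\qquad p_s=\frac1\gamma\Big(1-\frac{1-\gamma}{s}\Big).
\]
Since $0\le p_c\le p_b<1$, this is a symmetric Markov chain. At each step it resamples the state within its room, resamples it within its cell, or stays put. Its normalized resolvent is
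\begin{equation}\label{eq:room}
\Psi=\room+b(\cell-\room)+c(I-\cell).
\end{equation}
The optimal features are the indicators of the rooms. When $c=b$, the cells play no role.

\subsection{Warming up: Gaussian rewards}

\begin{theorem}\label{thm:iid}
Fix $\gamma$ and $b\in(\riid,1)$ with $b\ge1-\gamma$. On room chains with levels $(b,b)$, the Gaussian design gives $\E F(\td)\to b$.
\end{theorem}

Every representation has $F\ge b$ on these chains, so TD-learning ends at the lowest possible score. For fixed $k$, this is the classical failure of PCA on a subcritical spike \citep{bbp,paul}, realized in a Markov chain. Theorem~\ref{thm:guarantee} will show that no other spectrum is worse.

\subsection{All isotropic rewards}

The chain above is hard because the singular values of a Gaussian matrix fluctuate, and orthonormalization removes these fluctuations. To defeat every isotropic design, the environment must supply the noise. The cells do this, provided that their number is chosen correctly.

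\begin{theorem}\label{thm:iso}
Let $\alpha<1$. Fix $\gamma$ and $b$ with $1-\gamma(1-\riso)<b<1$. On room chains with levels $(b,1-\gamma)$ and $N=\lfloor(1-a)n/2\rfloor$ cells,
\[
\limsup_{n\to\infty}\ \sup_{\text{isotropic designs}}\ \E F(\td)\le b .
\]
\end{theorem}

\begin{proof}[Proof sketch]
If the features overlapped with the room indicators, raising the eigenvalue of $\Psi$ on the rooms would raise the $\mu_j$. Whether it does is decided by one average of a resolvent. We bound this average by free subordination, using only that $RR^T$ has at least $n-h$ zero eigenvalues. The bound thus holds for every choice of singular values of $R$. Appendix~\ref{app:proof} has the full proofs of all results.
\end{proof}

\subsection{Arbitrary rewards}

The next bound holds at finite $n$. It includes sparse rewards, indicator rewards and random networks.

\begin{theorem}\label{thm:all}
Let $k\le h<n$, $\bar\alpha=h/(n-1)$ and $1-\gamma\le b<1$. For every design, there is a room chain with levels $(b,b)$ on which every value-spanned method satisfies
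\[
\E F(\Phi)\le\frac1k+\Big(1-\frac1k\Big)\frac{\bar\alpha+(1-\bar\alpha)b^3}{\bar\alpha+(1-\bar\alpha)b^2}.
\]
\end{theorem}

The term $1/k$ is needed because the constant vector is an eigenvector known in advance. Taking $b=2/3$, for $\gamma\ge1/3$, gives
\[
1-\E F\ge\tfrac4{27}(1-1/k)(1-\bar\alpha).
\]
The condition $RR^T=I$ of \citet{tang} forces $h\ge n$. For $k\ge2$, no substitute for it can guarantee $F\to1$ with fewer than $(1-o(1))n$ rewards.

\paragraph{Irreducibility.} The rooms can be connected by replacing $P$ with $(1-\epsilon)P+\epsilon\mathbf 1\mathbf 1^T/n$. For fixed $R$, the largest score among the possible $\td$ is upper semicontinuous in $\epsilon$. So is the largest score inside $\spn(V)$. By Fatou's lemma, for each $n$ and each design, the bounds above persist up to an arbitrarily small error for small $\epsilon>0$.

\section{Matching guarantees on every symmetric chain}

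We now show that these examples are the worst possible.

\begin{theorem}\label{thm:guarantee}
The following hold uniformly over $\gamma\in(0,1)$ and symmetric $P$.
\begin{enumerate}
\item[(i)] With the Gaussian design, $\E F(\td)\ge\riid-o(1)$.
\item[(ii)] With the orthonormal design and $\alpha<1$, $\E F(\td)\ge\riso-o(1)$.
\item[(iii)] With the orthonormal design and $\alpha<1$, $\E F(\mc)\ge\rall-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Eigenvectors are unstable without spectral gaps, so we work with eigenvalues. For TD-learning, replace $\Psi$ by $\Psi(I+t\Psi)^{-1}$, which up to scale is the resolvent at a smaller discount. The trace objective is at least the rate at which $\sum_{j\le k}\log\mu_j$ falls with $t$. Each $\mu_j$ is close to the value of a scalar minimization problem. Its optimality condition gives a moment identity, which bounds the rate for every spectrum. For Monte Carlo we start from $\Psi^2$.
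\end{proof}

Define the \emph{worst-case score} of a method and a design as the infimum of $\E F$ over $\gamma\in(0,1)$ and symmetric $P$.

\begin{corollary}\label{cor}
The worst-case score of TD-learning with Gaussian rewards tends to $\riid$. For $\alpha<1$, the best worst-case score of TD-learning over isotropic designs tends to $\riso$, and orthonormal rewards attain it. If also $k\to\infty$, the best worst-case score over all designs and value-spanned methods tends to $\rall$, and Monte Carlo with orthonormal rewards attains it.
\end{corollary}

\paragraph{Role of the discount.} The first worst case already occurs at each fixed $\gamma\ge1-\riid$, and the third at each fixed $\gamma\ge1-2\rall/3$. Our examples approach the second as $\gamma\to1$, with error at most $1-\gamma$.

\section{Discussion on related work}\label{sec:related}

\paragraph{Random rewards as auxiliary tasks.} \citet{lyle} and \citet{tang} analyze the limit of infinitely many rewards, and \citet{farebrother} study the number of tasks empirically. The closest finite-$h$ work is \citet{lelan}. They give an error bound for finitely many random rewards, which is favorable for particular structures of the resolvent. They also show that TD and Monte Carlo features agree on symmetric chains with a full orthonormal set of rewards. Corollary~\ref{cor} gives sharp constants over all symmetric chains, and shows that the two methods have different worst cases with orthonormal rewards at every $\alpha<1$.

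\paragraph{High-dimensional PCA.} With Gaussian rewards, $C(\Psi)$ is a sample covariance matrix. For a given spectrum, the locations of outliers are known \citep{baiyao,bbcf}, as is the variance explained by bulk eigenvectors \citep{ledoit}. Lemma~\ref{lem:eig} is a version of these outlier formulas. We prove it because we need uniformity over spectra and over $j=o(n)$. Gap-free risk bounds for PCA are known up to constants \citep{reiss}. What we add is the solution of the extremal problems over chains and designs. Recovering eigenvector information from eigenvalue derivatives is the classical Hellmann--Feynman idea.

\paragraph{Sketching.} The matrix $V$ is a one-pass sketch of the resolvent. \citet{yang} showed that orthogonal sketches improve on i.i.d.\ sketches for PCA in a spiked data model, and \citet{romanov} analyzed the randomized SVD in that model. \citet{epperly} give matching upper and lower bounds on the error of randomized low-rank approximations. These works treat a specified random model or the residual of a matrix approximation. We bound the trace captured by the $k$ directions that a learning rule selects, in the worst case over Markov chains.

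\section{Conclusion}

We have determined how the spectral guarantee of \citet{tang} degrades with finitely many rewards. Reaching their $80\%$ benchmark on all large symmetric chains takes $16n$ Gaussian rewards or $4n/9$ orthonormal ones. The success of a few rewards in experiments therefore depends on the particular environments.

Some cases remain open. For TD-learning with non-isotropic designs and $k\to\infty$, we only locate the optimum between $\riso$ and $\rall$. Our bounds also concern the limit of training with fixed rewards, so they do not cover early stopping or rewards adapted to the current features.

\appendix
\section*{\centering APPENDICES}

\section{Eigenvalue estimates}

We write $\eig_j$ for the $j$-th largest eigenvalue, $\mathbb C^+$ for the upper half-plane, and ``w.h.p.'' for ``with probability tending to one''. Besides Gaussian concentration and the Sudakov--Fernique inequality, we use the following published facts.

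\begin{enumerate}
\item[(F1)] Let $H$ be a symmetric $m\times m$ matrix of bounded norm, and let $j=o(m)$. Let $\Gamma\in\mathbb R^{m\times j}$ be independent of $H$, with either i.i.d.\ $\mathcal N(0,1/m)$ entries or uniformly random orthonormal columns. Then $\|\Gamma^TH\Gamma-(\Tr H/m)I\|\to0$ in probability. This is the Hanson--Wright inequality with a net \citep{vershynin}.

\item[(F2)] Fix $\epsilon>0$. Let a closed subset $S$ of the unit sphere have Gaussian width $\E\max_{v\in S}g^Tv\le(1-\epsilon)\sqrt m$. Then a uniformly random subspace of codimension $m\to\infty$ misses $S$ w.h.p.\ \citep{gordon}.

\item[(F3)] Let $g_i\sim\mathcal N(0,I_h)$ be $n-o(n)$ independent vectors. Let $e_i$ be bounded real numbers whose empirical law tends to $\sigma$. Then $1/n$ times the eigenvalue counting measure of $\frac1n\sum_ie_ig_ig_i^T$ converges in probability to a measure $\nu$ of mass $\alpha$. For $\zeta\in\mathbb C^+$, the transform $s=\int(\zeta-x)^{-1}d\nu(x)$ satisfies \citep{sb}
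\begin{equation}\label{eq:mp}
\zeta=\frac\alpha s+\int\frac{x}{1-sx}\,d\sigma(x).
\end{equation}

\item[(F4)] Let $X_n,Y_n$ be deterministic symmetric matrices with bounded norms and limiting spectral laws, and let $O$ be Haar orthogonal. The normalized traces of polynomials in $(OX_nO^T,Y_n)$ converge in probability to those of a free pair with these laws \citep{voiculescu,collins}.

\item[(F5)] Let $x_1,x_2$ be free, bounded and self-adjoint in a von Neumann algebra with faithful tracial state $\tau$. For $\zeta\in\mathbb C^+$, put $\mathcal G=(\zeta-x_1-x_2)^{-1}$ and $g=\tau(\mathcal G)$. There are $\omega_1,\omega_2\in\mathbb C^+$ with $\omega_1+\omega_2=\zeta+1/g$ such that $\tau(f(x_i)\mathcal G)=\tau(f(x_i)(\omega_i-x_i)^{-1})$ for all continuous $f$ and $i=1,2$ \citep{biane,bb}.
\end{enumerate}

Our first lemma converts information about eigenvalues into information about eigenvectors.

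\begin{lemma}\label{lem:sens}
Let $B\succ0$, let $K$ be symmetric with $I+K\succ0$, and put $B'=B^{1/2}(I+K)^{-1}B^{1/2}$. If $U$ consists of top $m\le k$ orthonormal eigenvectors of $C(B)$, then
\[
\log\det(I+U^TKU)\ge\sum_{j\le m}\log\frac{\mu_j(B)}{\mu_j(B')}.
\]
\end{lemma}

\begin{proof}
The $\mu_j(B')$ are the generalized eigenvalues of the pair $(C(B),I+K)$. By Courant--Fischer, they dominate those of its restriction to $\spn(U)$. The latter have product $\prod_{j\le m}\mu_j(B)/\det(I+U^TKU)$.
\end{proof}

Let $B$ have eigenvalues $d_1\ge\dots\ge d_n>0$, fix $j$, and let $\langle\cdot\rangle$ denote the average over $i\ge j$. For $\omega>d_j$, define
\[
\varphi(\omega)=
\begin{cases}
\omega\big(\alpha+\langle d_i/(\omega-d_i)\rangle\big)&\text{for the Gaussian design},\\[2pt]
\omega-(1-\alpha)\big/\langle1/(\omega-d_i)\rangle&\text{for the orthonormal design},\ \alpha<1.
\end{cases}
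\]
Put $m_j(B)=\inf_{\omega>d_j}\varphi(\omega)$. In both cases $\varphi(\omega)\ge\alpha\omega$, $\varphi'(\omega)\le\alpha$, and $\varphi$ is nondecreasing in each $d_i$.

\begin{lemma}\label{lem:eig}
For either design, $\mu_j(B)/m_j(B)\to1$ in probability, uniformly over $B\succ0$ and $j\le k$.
\end{lemma}

\begin{proof}
It suffices to show that every sequence $(B,j)$ has a subsequence along which the claim holds. By isotropy and homogeneity, take $B$ diagonal with $d_j=1$. Pass to a subsequence along which the empirical law of $(d_i)_{i\ge j}$ tends to a law $\sigma$ on $[0,1]$. Let $\varphi_\infty$ be defined with $\sigma$ in place of the average. Then $\varphi\to\varphi_\infty$ locally uniformly on $(1,\infty)$. The bounds $\varphi(\omega)\ge\alpha\omega$ and $\varphi(\omega)\ge\varphi(\omega+\epsilon)-\alpha\epsilon$ give
\[
m_j(B)\to m_\infty:=\inf_{\omega>1}\varphi_\infty(\omega)\ge\alpha .
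\]

\emph{Upper bound, Gaussian design.} Fix $\omega>1$. Delete the first $j-1$ rows of $G$, and let $T=\{x:\sum_{i\ge j}x_i^2/d_i\le1\}$. By Weyl's inequality, $\sqrt{n\mu_j}\le\max_{x\in T,\|v\|=1}x^TGv$. Let $g,g'$ be independent standard normal vectors. The squared increments of the process $\|x\|g^Tv+x^Tg'$ exceed those of $x^TGv$ by at least $(\|x\|-\|x'\|)^2\ge0$. On $T$ we have $\|x\|^2/\omega+\sum_ix_i^2(1/d_i-1/\omega)\le1$, so Cauchy--Schwarz gives
\[
\|x\|\|g\|+x^Tg'\le\Big(\omega\|g\|^2+\sum_{i\ge j}\frac{\omega d_i}{\omega-d_i}(g_i')^2\Big)^{1/2}.
\]
Sudakov--Fernique and Gaussian concentration now yield $\mu_j\le\varphi_\infty(\omega)+o(1)$ w.h.p.

\emph{Upper bound, orthonormal design.} Fix $\omega>1$ and $z\in(\varphi_\infty(\omega),\omega)$. Let $\tilde d_i=\min(d_i,1)$, and let $S$ be the set of unit vectors with $\sum_i\tilde d_iv_i^2\ge z$. On $S$ we have $\sum_i(\omega-\tilde d_i)v_i^2\le\omega-z$. By Cauchy--Schwarz, the squared width of $S$ is at most $(\omega-z)\sum_i(\omega-\tilde d_i)^{-1}$. Divided by $n$, this has a limit smaller than $1-\alpha$. By (F2), $\spn(R)$ misses $S$ w.h.p., and then Weyl's inequality gives $\mu_j\le z$.

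\emph{A lower bound for signed sums.} Let $g_i$ be the rows of $G$. Let $e_i=d_i-z$ for a fixed $z\in[0,1)$, let $e=1-z$, and let $\sigma_z$ be $\sigma$ shifted by $-z$. Put
\[
M=\frac1n\sum_{i=1}^ne_ig_ig_i^T,\qquad
\kappa=\inf_{0<s<1/e}\Big[\frac\alpha s+\int\frac{x}{1-sx}\,d\sigma_z(x)\Big].
\]
We claim that $\eig_j(M)>y$ w.h.p.\ for each $y<\kappa$.

Let $M'$ be the part of the sum with $i>j$, let $\nu$ be its limit from (F3), and put $\Gamma=(g_1,\dots,g_j)/\sqrt n$. Then $M\succeq M'+e\Gamma\Gamma^T$. If $\nu((y,\infty))>0$, the claim follows from $j=o(n)$.

Otherwise, $s(\zeta)$ is positive and strictly decreasing for real $\zeta>y$. If $s(\zeta)<1/e$ at some $\zeta\in(y,\kappa)$, then \eqref{eq:mp} extends to $\zeta$ by continuity and gives $\zeta\ge\kappa$, a contradiction. By strict monotonicity, $s>1/e$ throughout $(y,\kappa)$.

Fix $\zeta$ in this interval. Let $H$ equal $(\zeta-M')^{-1}$ on the eigenvectors of $M'$ with eigenvalue at most $(y+\zeta)/2$, and zero on the others. Then $H$ is bounded and independent of $\Gamma$. Also $H(\zeta-M')H=H$ and $\Tr H/n\to s(\zeta)$. By (F1), $Z=\Gamma^TH\Gamma$ satisfies $\|Z-s(\zeta)I\|\to0$. Hence, w.h.p.,
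\[
(H\Gamma)^T(M-\zeta)(H\Gamma)\succeq-Z+eZ^2\succ0 .
\]
This gives $\eig_j(M)>\zeta$ and proves the claim.

\emph{Lower bounds for $\mu_j$.} For the Gaussian design, take $z=0$. Then $\mu_j=\eig_j(M)$, and the substitution $s=1/\omega$ shows that $\kappa=m_\infty$.

For the orthonormal design, take $0<z<m_\infty\le1$. The matrix $M$ is congruent to $R^TBR-zI$, so $\mu_j>z$ if and only if $\eig_j(M)>0$. With $s=1/(\omega-z)$ and $\omega>1$, the bracket defining $\kappa$ equals
\[
(\varphi_\infty(\omega)-z)\int\frac{\omega-z}{\omega-x}\,d\sigma(x)\ge(m_\infty-z)(1-z).
\]
Thus $\kappa>0$, and $\mu_j>z$ w.h.p.
\end{proof}

The last estimate handles all isotropic designs at once.

\begin{lemma}\label{lem:free}
Let $\alpha<1$ and $\beta=(1-a)/2$. Let $0<c<b<1$ satisfy $(1+a)b-(1-a)c>2a$, and put
\[
\xi_*=\frac{2a}{(1+a)b-(1-a)c}<1 .
\]
Let $x\ge0$ be bounded, with spectral mass at least $1-\alpha$ at zero. Let $q$ be a projection free from $x$ with $\tau(q)=\beta$. Put $\psi=bq+c(1-q)$ and $y=\psi^{1/2}x\psi^{1/2}$. Then, for every $z>\|y\|$,
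\[
u_1:=\frac1\beta\,\tau\big(q\,z(z-y)^{-1}\big)\le\frac1{1-b\xi_*}.
\]
\end{lemma}

\begin{proof}
Apply (F5) with $x_1=x$ and $x_2=-z\psi^{-1}$. The projection $q$ is a function of $x_2$. Hence $g_1=\tau(q\mathcal G)/\beta$ and $g_2=\tau((1-q)\mathcal G)/(1-\beta)$ satisfy
\begin{equation}\label{eq:g}
1/g_1=\omega_2+z/b,\qquad1/g_2=\omega_2+z/c,\qquad g=\beta g_1+(1-\beta)g_2 .
\end{equation}
Both $(\omega_1-x_1)^{-1}$ and $(\omega_2-x_2)^{-1}$ have mean $g$. Denote their variances by $v_1|g|^2$ and $v_2|g|^2$. Taking imaginary parts of the means gives $\im(1/g)=(1+v_i)\im\omega_i$. Since $\im\omega_1+\im\omega_2>\im(1/g)$, we get $\frac1{1+v_1}+\frac1{1+v_2}>1$, that is, $v_1v_2<1$.

Directly, $v_2=\beta(1-\beta)|g_1-g_2|^2/|g|^2$. The variable $Z=(\omega_1-x)^{-1}-1/\omega_1$ vanishes with probability at least $1-\alpha$, so $|\E Z|^2\le\alpha\E|Z|^2$. Therefore
\[
v_1\ge\frac{1-\alpha}\alpha\Big|1-\frac1{g\omega_1}\Big|^2 .
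\]
Using $g\omega_1=1+g(\zeta-\omega_2)$, the inequality $v_1v_2<1$ yields
\begin{equation}\label{eq:stab}
(1-\alpha)\beta(1-\beta)\,|\zeta-\omega_2|^2|g_1-g_2|^2\le\alpha\,|1+g(\zeta-\omega_2)|^2 .
\end{equation}

Let $\zeta\to0$. Then $\mathcal G\to\psi^{1/2}(z-y)^{-1}\psi^{1/2}$, which is positive and invertible. So $g_1,g_2$ have positive limits and $\omega_2$ has a real limit. In the limit $u_1=zg_1/b$. Put $u_2=zg_2/c$ and $\xi=-\omega_2/z$. By \eqref{eq:g},
\[
1/u_1=1-b\xi,\qquad1/u_2=1-c\xi,\qquad-\omega_2g_i=u_i-1 .
\]
Since $\beta(1-\beta)=(1-\alpha)/4$, taking square roots in \eqref{eq:stab} gives
\[
(1-a^2)|u_1-u_2|\le a\big((1-a)u_1+(1+a)u_2\big).
\]
It follows that $(1-a)u_1\le(1+a)u_2$, or $(1-a)(1-c\xi)\le(1+a)(1-b\xi)$. This says $\xi\le\xi_*$, which is the claim.
\end{proof}

\section{Proof}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $A=I-\gamma P$ and $J(\Phi)=\Tr((\Phi^TA\Phi)^{-1}\Phi^TRR^T\Phi)$. Then $\nabla J=2(R-A\Phi w)w^T$ with $w$ as in \eqref{eq:ode}, and $J$ depends only on $\spn(\Phi)$. So $\spn(\Phi_t)$ follows the gradient ascent flow of a real-analytic function on the compact Grassmannian. By \L ojasiewicz's theorem, it converges to a critical point.

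If $U$ is an orthonormal basis of $\spn(\Psi^{-1/2}\Phi)$, then $J=\Tr(U^TC(\Psi)U)/(1-\gamma)$. Critical points thus correspond to invariant subspaces of $C(\Psi)$. At one that is not a maximizer, rotating an included eigenvector towards an excluded one with a larger eigenvalue gives positive curvature. By the center-stable manifold theorem for the time-one map, the initial points attracted to such critical points form a null set \citep{lee}.
\end{proof}

For a room chain, put $\Psi_\theta=\Psi+(\theta-1)\room$. In particular, $\Psi_b=b\cell+c(I-\cell)$ does not depend on the rooms.

\begin{lemma}\label{lem:hide}
Fix $b,c$ and $\theta>1$. Suppose that $\mu_j(\Psi_\theta)/\mu_j(\Psi_b)\to1$ in probability, uniformly over $j\le k$ and a class of designs. Then $\E F(\td)\le b+o(1)$ uniformly over that class.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sens} with $B=\Psi$ and $K=-(1-1/\theta)\room$, so that $B'=\Psi_\theta$. Since $\log\det(I+X)\le\Tr X$,
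\[
(1-1/\theta)\Tr(U^T\room U)\le\sum_{j\le k}\log\frac{\mu_j(\Psi_\theta)}{\mu_j(\Psi)}.
\]
We have $\Psi_b\preceq\Psi\preceq\Psi_\theta\preceq\theta\Psi$. So each summand lies in $[0,\log\theta]$ and tends to zero in probability, uniformly. Hence $\E\Tr(U^T\room U)=o(k)$. As $U^T\Psi U\succeq cI$,
\[
\Tr(\td^T\room\td)=\Tr\big((U^T\Psi U)^{-1}U^T\room U\big)\le\Tr(U^T\room U)/c .
\]
The result follows from $\Psi\preceq bI+\room$ and $\lambda_1+\dots+\lambda_k=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Here $\Psi_b=bI$. Its function $\varphi$ is minimized at $\omega=b/\riid>1$, with value $b(1+a)^2$. Fix $\theta\in(1,\omega)$. Since $k=o(n)$, using the same $\omega$ for $\Psi_\theta$ gives $m_j(\Psi_\theta)\le b(1+a)^2+o(1)$, uniformly in $j\le k$. Lemmas~\ref{lem:eig} and~\ref{lem:hide} give $\E F(\td)\le b+o(1)$. Finally, $F\ge b$ because $\Psi\succeq bI$.
\end{proof}

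\begin{proof}[Proof of Theorem~\ref{thm:iso}]
With $c=1-\gamma$, the assumption on $b$ is equivalent to $(1+a)b-(1-a)c>2a$, and it implies $b>c$. Take $\xi_*$ from Lemma~\ref{lem:free} and fix $\theta\in(1,1/\xi_*)$. We verify the hypothesis of Lemma~\ref{lem:hide}.

\emph{Reduction to a free pair.} Conditionally on its eigenvalues, $RR^T=OSO^T$, with $O$ Haar and $S$ diagonal of rank between $k$ and $h$. It suffices to take an arbitrary deterministic sequence $(S,j)$ and prove convergence along a subsequence. Rescale so that $\eig_j(S)=1$, and put $\tilde S=\min(S,I)$ entrywise. Pass to a subsequence along which the spectral law of $\tilde S$ converges. The limit has mass at least $1-\alpha$ at zero. By (F4), $(O\tilde SO^T,\cell)$ converges to a pair $(x,q)$ as in Lemma~\ref{lem:free}. Let $y$ be as in that lemma.

Write $C=C(\Psi_b)$ and $\mu=\mu_j(\Psi_b)$, and define $\tilde C$ like $C$ with $\tilde S$ in place of $S$. Then $C-\tilde C$ is positive semidefinite of rank less than $j$. The spectral law of $\tilde C$ tends to that of $y$, and $j=o(n)$, so $\mu\ge\|y\|-o(1)$ w.h.p. Also $\mu\ge c$, since $\Psi_b\succeq cI$. Fix $\epsilon>0$ and set
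\[
z_*=\max(\|y\|,c),\qquad z_0=(1+\epsilon)z_*,\qquad z=\max\big(z_0,(1+\epsilon)\mu\big).
\]
Then $z\le(1+2\epsilon)\mu$ w.h.p. It remains to show that $\mu_j(\Psi_\theta)\le z$ w.h.p.

\emph{The resolvent on the rooms.} Let $f(t)=z_0/(z_0-\min(t,z_*))$ for $t\ge0$. This function is a uniform limit of polynomials in $(1+t)^{-1}$. The difference $(I+C)^{-1}-(I+\tilde C)^{-1}$ has rank $o(n)$ and norm at most one. Therefore, in probability,
\[
\frac1N\Tr(\cell f(C))=\frac1N\Tr(\cell f(\tilde C))+o(1)\to\frac{\tau(qf(y))}{\beta}\le\frac1{1-b\xi_*},
\]
where the last step is Lemma~\ref{lem:free} at $z_0$.

Rotations within the range of $\cell$ preserve both $\Psi_b$ and the law of $RR^T$. Without changing the joint law of $(\mu,\mu_j(\Psi_\theta))$, we may therefore take $\room=\Gamma\Gamma^T$, where $\Gamma$ is a uniformly random orthonormal $k$-frame in that range, independent of $C$. Put $\kappa=1-b/\theta<1-b\xi_*$. By (F1), w.h.p.,
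\begin{equation}\label{eq:sub}
\kappa\,\|\Gamma^Tf(C)\Gamma\|\le1 .
\end{equation}

\emph{The $j$-th eigenvalue does not move.} Let $L$ be the span of the eigenvectors of $C$ with eigenvalue at most $\mu$. It has codimension less than $j$. Let $H$ equal $(I-C/z)^{-1}$ on $L$ and zero on $L^\perp$. Then $H\preceq f(C)$. Indeed, for $t\le z_*$ we have $z/(z-t)\le z_0/(z_0-t)$, and for $z_*<t\le\mu$ we have $z/(z-t)\le(1+\epsilon)/\epsilon=f(t)$.

On the event \eqref{eq:sub}, each $v\in L$ therefore satisfies $\kappa\|\Gamma^Tv\|^2\le v^T(I-C/z)v$. Equivalently,
\[
v^TCv\le z\,v^T(I-\kappa\Gamma\Gamma^T)v .
\]
Since $\Psi_\theta=\Psi_b^{1/2}(I-\kappa\Gamma\Gamma^T)^{-1}\Psi_b^{1/2}$, the number $\mu_j(\Psi_\theta)$ is the $j$-th generalized eigenvalue of $(C,I-\kappa\Gamma\Gamma^T)$. By Courant--Fischer, it is at most $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The case $k=1$ is trivial. Let $Q$ project onto $\spn(R)$, and let $\Pi_0=\mathbf1\mathbf1^T/n$. Fix a partition into $k$ rooms and permute the states uniformly at random. The mean of $\room-\Pi_0$ is permutation invariant, annihilates $\mathbf 1$ and has trace $k-1$. So it equals $\frac{k-1}{n-1}(I-\Pi_0)$. Hence some fixed partition has
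\[
\E\Tr(Q(\room-\Pi_0))\le(k-1)\bar\alpha .
\]
Let $c_1\ge c_2\ge\dots$ be the eigenvalues of $Q\room Q$. As $\Pi_0$ has rank one, Weyl's inequality gives $\E\sum_{j=2}^kc_j\le(k-1)\bar\alpha$.

We have $\Psi=\room+b(I-\room)$. For a unit vector $v$,
\[
\frac{\|\room\Psi v\|^2}{\|\Psi v\|^2}=\chi(\|\room v\|^2),\qquad\chi(t)=\frac t{t+b^2(1-t)} .
\]
The function $\chi$ is increasing and concave on $[0,1]$. By Courant--Fischer, the compression of $\room$ to $\spn(\Psi R)=\spn(V)$ has eigenvalues $\chi(c_j)$. Every value-spanned $\Phi$ thus satisfies $\Tr(\Phi^T\room\Phi)\le1+\sum_{j=2}^k\chi(c_j)$. By Jensen's inequality, the mean of this bound is at most $1+(k-1)\chi(\bar\alpha)$. Substituting into $F=b+(1-b)\Tr(\Phi^T\room\Phi)/k$ finishes the proof.
\end{proof}

For Theorem~\ref{thm:guarantee}, let $(p,\rho)$ be $(1,\riid)$, $(1,\riso)$ and $(2,\rall)$ in cases (i), (ii) and (iii), respectively. Put $B_t=\Psi^p(I+t\Psi)^{-1}$ for $t\ge0$. All three constants come from the following deterministic inequality.

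\begin{lemma}\label{lem:rate}
In each case, $\log\big(m_j(B_0)/m_j(B_t)\big)\ge\rho\log(1+t\lambda_j)$.
\end{lemma}

\begin{proof}
The ordered eigenvalues of $B_t$ are $d_i=\lambda_i^p/(1+t\lambda_i)$. Put $\ell_i=-\partial_t\log d_i=\lambda_i/(1+t\lambda_i)$. For $i\ge j$ we have $\ell_i\ge\ell_j(d_i/d_j)^{1/p}$. The function $m(t)=m_j(B_t)$ is nonincreasing. It therefore suffices to show that $-(\log m)'\ge\rho\ell_j$ wherever the derivative exists.

If the infimum defining $m(t)$ is not attained, it is approached as $\omega\downarrow d_j$. This can happen only for the orthonormal design, and then $m(t)=d_j$. For that design $m\le d_j$ at all times, so $-(\log m)'\ge\ell_j$.

Otherwise, let $\omega>d_j$ be a minimizer. Holding $\omega$ fixed as $t$ increases gives
\begin{equation}\label{eq:env}
-(\log m)'\ge\frac1\varphi\sum_{i\ge j}\ell_id_i\frac{\partial\varphi}{\partial d_i}.
\end{equation}

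\emph{Gaussian design.} Put $y_i=d_i/(\omega-d_i)$. The condition $\varphi'(\omega)=0$ reads $\langle y_i^2\rangle=\alpha$, so $\langle y_i\rangle\le a$. Here $\ell_i=d_i$, and the right side of \eqref{eq:env} is
\[
\frac{\omega\langle y_i^2\rangle}{\alpha+\langle y_i\rangle}\ge\frac{d_j\,\alpha}{\alpha+a}=\riid\,\ell_j .
\]

\emph{Orthonormal design.} Put $u_i=1/(\omega-d_i)$. The condition $\varphi'(\omega)=0$ reads $\langle u_i\rangle^2=(1-\alpha)\langle u_i^2\rangle$. It implies $\partial\varphi/\partial d_i=u_i^2/\sum_{l\ge j}u_l^2$. Let $X\in(0,1)$ take the value $d_i/\omega$ with this probability. Then
\[
\E(1-X)=\frac{\langle u_i\rangle}{\omega\langle u_i^2\rangle}=1-\frac\varphi\omega,\qquad
\E(1-X)^2=\frac1{\omega^2\langle u_i^2\rangle}.
\]
So $\varphi=\omega\E X$, and
\begin{equation}\label{eq:moment}
\big(\E(1-X)\big)^2=(1-\alpha)\,\E(1-X)^2 .
\end{equation}
Since $\ell_i\ge\ell_j(d_i/\omega)^{1/p}$, the right side of \eqref{eq:env} is at least $\ell_j\,\E X^{1+1/p}/\E X$.

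Let $x=1-\E(1-X)^2/\E(1-X)\in(0,1)$. Let $Y$ equal $1$ with probability $\alpha$, and $x$ otherwise. By \eqref{eq:moment}, $X$ and $Y$ have the same first two moments. For $p=1$ and $\rho=\riso$,
\[
\E X^2-\rho\,\E X=\alpha(1-\rho)+(1-\alpha)(x^2-\rho x)\ge\alpha(1-\rho)-(1-\alpha)\rho^2/4=0 .
\]
For $p=2$ we use the classical interpolation argument for moment problems. Let $q$ be the quadratic that matches $s^{3/2}$ in value and slope at $x$, and in value at $1$. The third derivative of $s^{3/2}$ is negative, so $s^{3/2}-q(s)$ has the sign of $(s-x)^2(1-s)$. It is thus nonnegative on $(0,1]$. Hence $\E X^{3/2}\ge\E q(X)=\E q(Y)=\E Y^{3/2}$, and
\[
\frac{\E X^{3/2}}{\E X}\ge\frac{\alpha+(1-\alpha)x^{3/2}}{\alpha+(1-\alpha)x}\ge\rall .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
Let $U$ consist of top $k$ eigenvectors of $C(B_0)$, in order. Let $x_1\ge\dots\ge x_k$ be the eigenvalues of $U^T\Psi U$. By interlacing, $x_j\le\lambda_j$. In case (iii), the unnormalized score is $\sum_jx_j$. In cases (i) and (ii), $U^T\Psi^2U\succeq(U^T\Psi U)^2$ gives
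\[
\Tr(\td^T\Psi\td)=\Tr\big((U^T\Psi U)^{-1}U^T\Psi^2U\big)\ge\sum_jx_j .
\]
So it suffices to bound $\E\sum_jx_j$ from below.

Fix $\delta\in(0,1/2)$. By Lemma~\ref{lem:eig}, for all large $n$, every $B$ and $j\le k$ satisfy $|\log(\mu_j(B)/m_j(B))|\le\delta$ with probability at least $1-\delta$. Moreover, $\mu_j(B_0)\ge\mu_j(B_t)$ always. With Lemma~\ref{lem:rate}, this gives
\[
\E\log\frac{\mu_j(B_0)}{\mu_j(B_t)}\ge(1-2\delta)\rho\log(1+t\lambda_j)-2\delta
\]
for every $t>0$ and $j\le k$. Apply Lemma~\ref{lem:sens}, with $K=t\Psi$, to the leading columns of $U$ whose indices satisfy $t\lambda_j\ge\delta$. By interlacing,
\[
\E\sum_{j\le k:\,t\lambda_j\ge\delta}\log(1+tx_j)\ \ge\sum_{j\le k:\,t\lambda_j\ge\delta}\big[(1-2\delta)\rho\log(1+t\lambda_j)-2\delta\big].
\]

The $\lambda_j$ may have very different sizes, so we combine all scales by integrating against $dt/t^2$. On the left, split the integral at $t=1/\lambda_j$ and use $x_j\le\lambda_j$:
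\[
\int_{\delta/\lambda_j}^\infty\frac{\log(1+tx_j)}{t^2}\,dt\le x_j\log\frac1\delta+\lambda_j\int_1^\infty\frac{\log(1+s)}{s^2}\,ds\le x_j\log\frac1\delta+2\lambda_j .
\]
On the right, $\log(1+s)\ge s/(1+s)$ shows that term $j$ contributes at least $(1-2\delta)\rho\lambda_j\log(1/\delta)-2\lambda_j$. Therefore
\[
\E\sum_{j\le k}x_j\ge\Big((1-2\delta)\rho-\frac4{\log(1/\delta)}\Big)\sum_{j\le k}\lambda_j .
\]
The threshold on $n$ did not depend on $\Psi$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor} and Table~\ref{tab}]
Theorem~\ref{thm:guarantee} gives the three guarantees. For the first converse, take $\gamma\ge1-\riid$ and let $b\downarrow\riid$ in Theorem~\ref{thm:iid}. For the second, let $\gamma\uparrow1$ and $b\downarrow\riso$ in Theorem~\ref{thm:iso}.

For the third, let $r\in(0,1)$. Then $\rall\ge r$ if and only if
\[
\alpha(1-r)\ge(1-\alpha)\max_{0\le b\le1}(rb^2-b^3)=(1-\alpha)\frac{4r^3}{27},
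\]
and the maximum is attained at $b=2r/3$. In particular, $b=2\rall/3$ attains the minimum defining $\rall$. Use this $b$ in Theorem~\ref{thm:all}, with any $\gamma\ge1-b$. Solving $\riid=r$, $\riso=r$ and $\rall=r$ for $\alpha$ gives the table.
\end{proof}

\end{document}
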